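\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\operatorname*{avg}}

\title{Universal Stability and Optimal Response Times\\ Under Adversarial Injection of Dependent Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Adversarial Job Queueing model, an adversary injects jobs made of dependent tasks, loading each server at rate at most $r=1-\eps$ with burstiness $b$. Cholvi et al.\ showed that Longest-In-System is stable below a threshold rate that depends on the processing times and activation delays, and asked whether some policy is stable for every $r<1$. We show that Longest-In-System is, and we then study the best response time that any policy can guarantee for jobs with $\lambda$ layers of dependence.

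When the numbers of tasks and servers are unrestricted, this response time is exponential in $\lambda$ at every fixed rate, even for off-line schedules. This is in contrast with packet routing, where polynomial delays are attainable. We determine the exponent: if $\eps\to0$ and $\lambda/\ln\ln(1/\eps)\to\infty$, the optimum is
\[
(b+D_{max})\exp\Big(\big(\tfrac12+o(1)\big)\,\lambda\,\frac{\ln(1/\eps)}{\ln\ln(1/\eps)}\Big),
\]
where $D_{max}$ bounds the activation delays. A deterministic local policy attains it. When jobs have at most $L$ tasks, all of length $b$ and without delays, a centrally planned policy guarantees $O(\lambda b\ln(2L/\eps)/\eps^2)$. This is optimal up to a constant factor if $r\ge1/2$ and both $\ln L$ and $\eps^2\lambda$ exceed a large constant times $\ln(\lambda\ln L/\eps)$.
\end{abstract}

\section{Introduction}

A request to a distributed service is often a collection of tasks that run on different servers and wait for one another. In a MapReduce computation, for example, many tasks run in parallel and the next stage starts when the last of them ends. The \emph{Adversarial Job Queueing} (AJQ) model of Cholvi, Echag\"ue, Fern\'andez Anta and Thraves Caro~\cite{CEFT} describes such systems in the worst case. An adversary chooses the jobs and their arrival times, subject to a bound on the load it sends to each server. The servers only choose the order in which they execute their tasks.

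The main positive result of~\cite{CEFT} on scheduling policies concerns Longest-In-System (\textit{LIS}). It states that \textit{LIS} is stable when the injection rate satisfies $r<T_{min}/(T_{max}+D_{max})$. Here $T_{min}$ and $T_{max}$ are the extreme processing times and $D_{max}$ is the largest activation delay. This threshold can be arbitrarily close to zero, and the existence of a policy that is stable for all $r<1$ was left open.

In this paper we remove the threshold, and we ask how long a job must stay in the system under the best possible policy. The answer is governed by the parallelism inside a job, a feature that packets do not have.

\subsection{Related Work}

AJQ extends the Adversarial Queuing Theory (AQT) of Borodin et al.~\cite{BKRSW}, in which a job is a packet, that is, a chain of unit tasks. Andrews et al.~\cite{AAFLLK} proved that \textit{LIS} is stable in AQT for every $r<1$, with a delay bound exponential in the path length. Blesa et al.~\cite{Blesa} extended this to packets of different lengths and links with propagation delays. Our analysis of \textit{LIS} follows the argument of~\cite{AAFLLK}.

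Andrews and Zhang~\cite{AZ} showed that \textit{LIS} can indeed have delays exponential in the path length. In AQT, however, this can be avoided by changing the policy. A randomized protocol with polynomial delays appears in~\cite{AAFLLK}, and Andrews, Fern\'andez, Goel and Zhang~\cite{AFGZ} gave a deterministic distributed one. The latter assigns a deadline to each hop of a packet. Our two new policies also use deadlines, and the one in Section~\ref{sec:size-upper} adapts the random initial deadlines of~\cite{AAFLLK,AFGZ}. For jobs described by acyclic graphs, Li et al.~\cite{Li} recently studied throughput-optimal control and rate stability under random arrivals.

For a fixed set of packets, Leighton, Maggs and Rao~\cite{LMR} used the Lov\'asz Local Lemma to obtain schedules of length linear in congestion plus dilation. Ghaffari~\cite{Gha} showed that this fails for general distributed algorithms, using a random layered instance. Haeupler, Hershkowitz and Wajc~\cite{HHW} showed that simultaneous multicasts in very large networks can need time proportional to congestion times dilation. Our lower bounds share with these two works the idea of providing a server for every collision that might occur. Their bounds are static and at most a product of the two parameters. We are not aware of an earlier exponential lower bound that holds for all schedules under arrivals at a fixed rate below one.

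\subsection{Our Work}

Throughout the paper,
\[
\eps=1-r,\qquad F=\ln(1/\eps),\qquad B=b+D_{max}.
\]
Let $R^*$ be the best bound on the response time that a policy can guarantee against all $(r,b)$-adversaries whose jobs have at most $\lambda$ layers. The number of servers and the number of tasks in a job are not restricted in this definition. We prove the following.

\begin{enumerate}
\item \textit{LIS} is stable for every $r<1$, and an exponential response time is unavoidable (Theorems~\ref{thm:lis} and~\ref{thm:exp}):
\[
\frac{8B}{r}\big(e^{r\lambda/16}-1\big)\;\le\;R^*\;\le\;\frac{2B}{r}\big((1-r)^{-\lambda}-1\big).
\]

\item Near full load, the exponent $\lambda F$ of this upper bound is not the right one. For $\lambda\ge3$ and $\eps$ below an absolute constant, $\ln(R^*/B)=\Theta(F+\lambda F/\ln F)$. If $\eps\to0$ and $\lambda/\ln F\to\infty$, then
\[
\ln(R^*/B)=\big(\tfrac12+o(1)\big)\frac{\lambda F}{\ln F}.
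\]
The policy that attains this is deterministic and work conserving. It knows $r,b,D_{max},\lambda$, and the priority of a task depends only on its layer and its injection time (Theorems~\ref{thm:stag} and~\ref{thm:sharp}, Corollary~\ref{cor:main}).

\item The exponential behavior needs very large jobs. For jobs with at most $L$ tasks, a policy that plans batches of jobs centrally has response time polynomial in $\lambda$ and $1/\eps$ and logarithmic in $L$, for any number of servers (Theorem~\ref{thm:sizeup}). Suppose that all tasks have length $b$ and no delay, that $r\ge1/2$, and that $\min\{\ln L,\eps^2\lambda\}\ge C_0\ln(\lambda\ln L/\eps)$ for a large constant $C_0$. Then the optimum is $\Theta(\lambda b\ln L/\eps^2)$ (Theorem~\ref{thm:sizelow}).
\end{enumerate}

All our lower bounds use only AND dependencies. They hold for schedules that know the future, idle, and preempt tasks.

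The main tool is a function that we call the \emph{exposure} of a job. It measures how many intervals of a given length contain the execution of a whole layer of the job. It has an exact formula, and a constraint on its average drives both the new policy and the lower bounds.

\section{Model}

We recall the AJQ model of~\cite{CEFT}. A system consists of a finite set of servers, a scheduling policy and an adversary. Time is continuous, and the system starts empty at time $0$.

\medskip\noindent{\bf Jobs.}
A job is a finite set of tasks. Each task has a server, a processing time in $[T_{min},T_{max}]$ with $T_{min}>0$, an activation delay in $[0,D_{max}]$, and a family of \emph{feasibility sets}, which are subsets of the job. A task becomes \emph{feasible} when its job has been injected and all the tasks of one of its feasibility sets are completed. It becomes \emph{active}, and can be executed, when its activation delay has elapsed after that. The \emph{response time} of a job is the time from its injection to the completion of its last task.

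\medskip\noindent{\bf Layers.}
Layer $1$ consists of the tasks that are feasible on injection. Layer $i>1$ consists of the remaining tasks that are feasible once layers $1,\dots,i-1$ are completed. The adversary injects only \emph{doable} jobs, in which every task has a layer. We write $\lambda$ and $L$ for upper bounds on the number of layers and of tasks in a job.

\medskip\noindent{\bf Adversary.}
The \emph{load} of a set of tasks is the sum of their processing times. An $(r,b)$-adversary injects load at most $r|I|+b$ for each server during each time interval $I$. In particular, one job has load at most $b$ on any server, so $T_{max}\le b$. Also, finitely many jobs are injected in any bounded interval. We always assume $0<r<1$.

\medskip\noindent{\bf Policies and schedules.}
Whenever a server is free and has active tasks, the \emph{policy} selects one of them, which runs to completion. In lower bounds we allow arbitrary \emph{schedules}. These need only respect injection times, dependencies and delays, and run at most one task at a time on each server.

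\begin{definition}
A system is \emph{stable} if the number of active tasks is bounded over time. A policy is \emph{universally stable} if it yields a stable system for every set of servers and every $(r,b)$-adversary with $r<1$.
\end{definition}

If all response times are at most $\Delta$, no server ever holds more than $(r\Delta+b)/T_{min}$ uncompleted tasks. Hence a bound on response times implies stability.

\section{Stability and Response Times of Scheduling Policies}

We first treat \textit{LIS}. We then develop two lemmas about deadlines, and use them to build a policy with a smaller exponent.

\subsection{Universal Stability of \textit{LIS}}

\textit{LIS} selects an active task whose job was injected earliest, with arbitrary tie breaking.

\begin{theorem}\label{thm:lis}
\textit{LIS} is universally stable. If jobs have at most $\lambda$ layers, every response time is at most
\[
(b+T_{max}+D_{max})\,\frac{(1-r)^{-\lambda}-1}{r}.
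\]
\end{theorem}

\begin{proof}
Let $\alpha=b+T_{max}+D_{max}$ and fix a time $H$. Let $c$ be the longest time that any job spends in the system during $[0,H]$, and let $K$ be a job that attains it. Let $t_0$ be the injection time of $K$, and let $t_i$ be the time at which its first $i$ layers are all completed. Put $x_i=\min\{t_i,H\}-t_0$, so that $x_0=0$ and $x_\lambda=c$. We claim that
\begin{equation}\label{eq:lis}
x_i\le x_{i-1}+r(c-x_{i-1})+\alpha .
\end{equation}

This is clear if $t_{i-1}\ge H$. Otherwise, every job present at time $t_{i-1}$ was injected no earlier than $t_{i-1}-c$. A task in layer $i$ of $K$ becomes active by time $t_{i-1}+D_{max}$. From that time until the task is completed, its server is busy. The server finishes at most one task started earlier, and otherwise runs tasks injected in $[t_{i-1}-c,t_0]$. These have load at most $r(c-x_{i-1})+b$, which proves~\eqref{eq:lis}.

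Thus $c-x_i\ge\eps(c-x_{i-1})-\alpha$. Iterating gives $0=c-x_\lambda\ge\eps^\lambda c-\alpha(1-\eps^\lambda)/r$. This is the stated bound on $c$, and it does not depend on $H$.
\end{proof}

Theorem~1 of~\cite{CEFT} also states an explicit response time that does not involve $\lambda$. That expression needs a correction. For unit tasks with $D_{max}=0$, $r=1/2$ and $b=2$ it equals $2$, while a chain of three tasks on three servers takes time $3$. The dependence on the number of layers is lost when the recurrence in Lemma~1 of that paper is solved. The stability assertion is correct, and is contained in Theorem~\ref{thm:lis}.

\subsection{Deadlines and Exposure}

A \emph{timetable} is a sequence $t_0<t_1<\dots<t_\lambda$. Its $i$-th \emph{window} is $[t_{i-1},t_i]$, and its $i$-th \emph{gap} is $g_i=t_i-t_{i-1}$.

A \emph{deadline policy} gives each job a timetable, which is fixed by time $t_0$ and in which $t_0$ is at least the injection time. A task in layer $i$ has the $i$-th window and the deadline $t_i$. A free server selects an active task with the earliest deadline, and tasks without a timetable yet come last. The next lemma is the usual demand argument for such policies (compare~\cite{JSM,AFGZ}).

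\begin{lemma}\label{lem:edf}
Suppose that for every server $s$, and every interval $I$ containing the window of some task of $s$, the tasks of $s$ with windows inside $I$ have load at most $|I|-B$. Then every task is completed by its deadline.
\end{lemma}

\begin{proof}
The hypothesis implies that the window of each task is longer than $B$. Let $d$ be the earliest missed deadline, missed by a task $k$ of server $s$. Call a task of $s$ \emph{urgent} if its deadline is at most $d$. Define its \emph{release} as the left end of its window plus $D_{max}$. All deadlines before $d$ are met, so each urgent task has become active by its release. Call it \emph{pending} from its release until its completion.

Let $x$ be the least time such that some urgent task is pending at every instant of $[x,d]$. Then $x$ is at most the release of $k$, and every urgent task released before $x$ is completed by time $x$. The server is busy throughout $[x,d]$, and every task it starts in that period is urgent. Such a task has release at least $x$, so its window lies in $I=[x-D_{max},d]$. The window of $k$ also lies in $I$.

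At most one task started before $x$ runs after $x$. Since $k$ is unfinished at time $d$, the load with windows inside $I$ exceeds $d-x-T_{max}\ge|I|-B$. This contradicts the hypothesis.
\end{proof}

\begin{definition}
For $z>0$, the \emph{exposure} $\mu(z)$ of a timetable is the measure of the set of real numbers $x$ such that $[x,x+z]$ contains at least one of its windows.
\end{definition}

\begin{lemma}\label{lem:exposure}
Fix any index $j$, called the \emph{pivot}. For $i\ne j$, let $i'$ be the neighbor of $i$ in the direction of $j$. Then
\[
\mu(z)=(z-g_j)^++\sum_{i\ne j}\min\{(z-g_i)^+,\,g_{i'}\}.
\]
\end{lemma}

\begin{proof}
The windows inside $[x,x+z]$ have consecutive indices. Classify $x$ by the one among these indices that is closest to $j$. This index is $j$ exactly when $t_j-z\le x\le t_{j-1}$, a set of measure $(z-g_j)^+$. It is $i>j$ exactly when window $i$ is inside and window $i-1$ is not. That means $t_i-z\le x\le t_{i-1}$ and $x>t_{i-2}$, a set of measure $\min\{(z-g_i)^+,g_{i-1}\}$. The case $i<j$ is symmetric.
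\end{proof}

\subsection{The Staggered Policy}

We will see that all deadlines can be met if the exposure, averaged over the injection times, is below $z/r$ with some room to spare. Two ideas keep this average small. First, the gaps of a job decrease towards its middle layer and then increase, so that its short windows are adjacent. Second, jobs are split into classes whose shortest gaps lie on very different scales. A class has no exposure below its own scale, which leaves room for the others.

Assume $F\ge3$ and $\lambda\ge2$, and define
\[
M=\lceil F\rceil+1,\qquad C=\ln(4eM),\qquad Y=F/(\ln F)^2,\qquad p=\lfloor\lambda/2\rfloor,\qquad \kappa=1-Y^{-1/p}.
\]
Here $Y>1$, so $0<\kappa<1$. Let $w_0=0$ and $w_d=(w_{d-1}+C)/(1-\kappa)$ for $1\le d\le p$. The numbers $w_d+C/\kappa$ form a geometric sequence, so $w_p=C(Y-1)/\kappa$. The \emph{profile of scale $\gamma$} has gaps
\[
g_i=\gamma\exp\big(w_{|i-\lceil\lambda/2\rceil|}\big),\qquad 1\le i\le\lambda .
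\]

\begin{lemma}\label{lem:profile}
The profile of scale $\gamma$ has $\mu(z)=0$ for $z<\gamma$, and
\[
\mu(z)\le z\Big(1+\frac{(\gamma/z)^\kappa}{eM}\Big)\qquad\text{for }z\ge\gamma .
\]
\end{lemma}

\begin{proof}
The first claim holds because all gaps are at least $\gamma$. Let $h_d=\gamma e^{w_d}$. Since $w_d-w_{d-1}=C+\kappa w_d$, we have
\[
h_{d-1}=e^{-C}\gamma^\kappa h_d^{1-\kappa}\le h_d/2 .
\]
Apply Lemma~\ref{lem:exposure} with pivot $\lceil\lambda/2\rceil$. If no $d\ge1$ has $h_d<z$, then $\mu(z)\le z$. Otherwise let $d\le p$ be the largest such index. Then
\[
\mu(z)\le z+2(h_0+\dots+h_{d-1})\le z+4h_{d-1}\le z+4e^{-C}\gamma^\kappa z^{1-\kappa}.\qedhere
\]
\end{proof}

There are $M$ classes, numbered $c=0,\dots,M-1$. Class $c$ has a \emph{share} $\pi_c$ and a scale $\gamma_c$:
\[
\pi_c=e^{-c}-e^{-c-1}\ \ (c<M-1),\qquad \pi_{M-1}=e^{-(M-1)},\qquad \gamma_c=\frac{68M\lambda^2B}{\eps^2}\,e^{c/\kappa}.
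\]
The shares add up to one. Cut time into \emph{frames} of length $\varphi=4M\lambda b/\eps$. Cut each frame into $M$ consecutive pieces, where piece $c$ has length $\pi_c\varphi$.

The \emph{staggered policy} is the following deadline policy. A job injected during piece $c$ of a frame has $t_0$ equal to its injection time, and its gaps follow the profile of scale $\gamma_c$. No information about other jobs is used.

\begin{theorem}\label{thm:stag}
Let $F\ge3$, and let jobs have at most $\lambda\ge2$ layers. Under the staggered policy, every response time is at most
\[
\frac{68M\lambda^3B}{\eps^2}\exp\Big((M+CY)\Big(1+\frac{\lambda}{2\ln Y}\Big)\Big).
\]
As $\eps\to0$, uniformly in $\lambda$, this is at most
\[
B\exp\Big(\big(\tfrac12+o(1)\big)\frac{\lambda F}{\ln F}+O(F)\Big).
\]
\end{theorem}

\begin{proof}
Let $\mu_c$ be the exposure of class $c$. We first show that, for all $z\ge\gamma_0$,
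\begin{equation}\label{eq:mix}
\sum_c\pi_c\mu_c(z)\le(1+\eps/2)z .
\end{equation}
Let $k$ be the last class with $\gamma_k\le z$. Later classes have no exposure. For $c\le k$ we have $\pi_c(\gamma_c/z)^\kappa\le e^{-c}e^{c-k}=e^{-k}$. By Lemma~\ref{lem:profile}, the left side of~\eqref{eq:mix} is therefore at most
\[
z\Big(\sum_{c\le k}\pi_c+e^{-k-1}\Big).
\]
This equals $z$ if $k<M-1$. It equals $z(1+e^{-M})\le z(1+\eps/2)$ if $k=M-1$.

We now check the hypothesis of Lemma~\ref{lem:edf}. Let $I$ be an interval of length $z$ that contains a window, so $z\ge\gamma_0$. Consider the injection times for which a timetable of class $c$ would have a window inside $I$. They form a disjoint union of at most $\lambda$ intervals, of total length $\mu_c(z)\le\lambda z$. These intervals meet at most $\mu_c(z)/\varphi+2\lambda$ frames. In each frame, class $c$ brings load at most $r\pi_c\varphi+b$ to a server. Hence the load of a server with windows inside $I$ is at most
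\begin{align*}
\sum_c\Big(\frac{\mu_c(z)}{\varphi}+2\lambda\Big)(r\pi_c\varphi+b)
&\le r\Big(1+\frac\eps2\Big)z+\frac{M\lambda b}{\varphi}\,z+2\lambda(\varphi+Mb)\\
&\le z-\frac{\eps z}{4}+4\lambda\varphi .
\end{align*}
This is at most $z-B$, because $\eps\gamma_0/4=17M\lambda^2B/\eps\ge4\lambda\varphi+B$.

So all deadlines are met, and every response time is at most
\[
\lambda\gamma_{M-1}e^{w_p}\le\lambda\gamma_0\,e^{(M+CY)/\kappa}.
\]
The inequality $1/(1-e^{-x})\le1+1/x$ gives $1/\kappa\le1+\lambda/(2\ln Y)$, which proves the first bound. For the second, note that $M+CY=(1+o(1))F$, that $\ln Y=(1+o(1))\ln F$, and that $\ln\lambda=o(\lambda F/\ln F)$.
\end{proof}

\section{Lower Bounds for All Schedules}

In this section we show that the exponential dependence on $\lambda$ cannot be avoided, and that the leading term of the exponent in Theorem~\ref{thm:stag} is optimal.

\subsection{The Adversary}\label{sec:adv}

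The adversary injects $N$ jobs, at times $0,b/r,2b/r,\dots,(N-1)b/r$. A server is described by a function $f$ from a subset of the jobs to $\{1,\dots,\lambda\}$. Each job $K$ in the domain of $f$ has load exactly $b$ on that server, all of it in layer $f(K)$. This load may be a single task or several shorter ones. In all our instances, every job has some task in every layer.

A task in layer $i>1$ has one feasibility set, namely the whole of layer $i-1$ of its job. All activation delays equal $D_{max}$. An interval $I$ contains at most $r|I|/b+1$ injections, so this is an $(r,b)$-adversary for any choice of servers.

Fix a schedule in which all response times are at most $\Delta$. It defines a timetable for each job: $t_0$ is the injection time, and $t_i$ is the time at which layer $i$ is completed. The tasks of layer $i$ run inside window $i$, and
\[
g_i\ge B,\qquad g_1+\dots+g_\lambda\le\Delta .
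\]
Let $\mu_K$ be the exposure of job $K$, and let $\avg_K$ denote the average over the $N$ jobs.

Let $\nu(I)$ be the number of jobs that have a window inside $I$. We say that a length $z$ is \emph{tested} if $b\,\nu(I)\le z$ for every interval $I$ of length $z$.

The \emph{complete instance} has one server for each of the $\lambda^N$ functions defined on all the jobs. In it, every length is tested. Indeed, given $I$, some function $f$ selects a window inside $I$ for each job that has one. The server $f$ must then execute load $b\,\nu(I)$ during $I$.

\begin{lemma}\label{lem:avg}
If $z$ is tested and $Nb\eps\ge\Delta+z$, then $\avg_K\mu_K(z)\le(1/r+\eps)z$. The right side is at most $2z/r$, and it is at most $(1+3\eps)z$ when $r\ge1/2$.
\end{lemma}

\begin{proof}
We have $\sum_K\mu_K(z)=\int\nu([x,x+z])\,dx$. The integrand is at most $z/b$. It vanishes outside $[-z,\,Nb/r+\Delta]$, an interval of length at most $Nb(1/r+\eps)$.
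\end{proof}

\subsection{An Exponential Bound at Every Rate}

Let $n_K(y)$ be the number of gaps of job $K$ that are at most $y$.

\begin{lemma}\label{lem:short}
Let $y\ge B/2$. If all lengths up to $4y$ are tested and $Nb\eps\ge\Delta+4y$, then
\[
\avg_K n_K(y)\le\frac{16}{r}\ln\frac{2y}{B}.
\]
\end{lemma}

\begin{proof}
Fix a job. Write $2\mu_K(z)$ as the sum of the formulas of Lemma~\ref{lem:exposure} with pivots $1$ and $\lambda$. We assign a different term of this sum to each index $i$ with $g_i\le y$.
\begin{itemize}
\item If $i=1$ or $g_{i-1}\ge g_i$, we take term $i$ of the first formula, and put $g=g_i$.
\item Otherwise we take term $i-1$ of the second formula, and put $g=g_{i-1}<g_i$.
\end{itemize}
In both cases $B\le g\le y$, and the term is at least $g$ for $z\ge2g$. Its integral against $z^{-2}$ over $[2g,4g]$ is therefore at least $1/4$. Hence
\[
n_K(y)\le8\int_{2B}^{4y}\mu_K(z)z^{-2}\,dz .
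\]
Now average over $K$ and apply Lemma~\ref{lem:avg}.
\end{proof}

\begin{theorem}\label{thm:exp}
Let $0<r<1$, $\lambda\ge1$ and $\Delta<\frac{8B}{r}(e^{r\lambda/16}-1)$. There is an $(r,b)$-adversary, injecting finitely many jobs with $\lambda$ layers, against which every schedule has a response time larger than $\Delta$.
\end{theorem}

\begin{proof}
Let $y^*=(B/2)e^{r\lambda/16}$, and take the complete instance with $Nb\eps\ge\Delta+4y^*$. Suppose that some schedule has all response times at most $\Delta$. The response time of $K$ equals $\int_0^\infty(\lambda-n_K(y))\,dy$, and $n_K(y)=0$ for $y<B$. By Lemma~\ref{lem:short},
\[
\Delta\ge\lambda y^*-\frac{16}{r}\int_{B/2}^{y^*}\ln\frac{2y}{B}\,dy=\frac{16}{r}\Big(y^*-\frac B2\Big)=\frac{8B}{r}\big(e^{r\lambda/16}-1\big),
\]
a contradiction.
\end{proof}

\subsection{The Exponent Near Full Load}

When $r$ is close to one, we compare $\mu_K(z)$ with $z$. We integrate the difference against a weight that favors large scales.

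\begin{lemma}\label{lem:weight}
Let $\lambda\ge2$, and suppose that $\kappa=(2\ln(1+F)+40)/(\lambda-1)$ is at most $1/2$. If all the gaps of a timetable lie in $[B,\Delta]$ and $\kappa\ln(\Delta/B)\le F$, then
\[
\int_0^{4\Delta}(\mu(z)-z)\,z^{\kappa-2}\,dz\ge B^\kappa/\kappa .
\]
\end{lemma}

\begin{proof}
Take as pivot $j$ the index of a smallest gap $\gamma=g_j$. Put $v_i=\kappa\ln(g_i/\gamma)$, so that $v_j=0$ and $0\le v_i\le F$. For $i\ne j$, define the \emph{cost}
\[
c_i=\gamma^{-\kappa}\int_0^{4\Delta}\min\{(z-g_i)^+,g_{i'}\}\,z^{\kappa-2}\,dz .
\]
We have $(z-\gamma)^+-z=-\min\{z,\gamma\}$, and
\[
\int_0^\infty\min\{z,\gamma\}z^{\kappa-2}dz=\gamma^\kappa\Big(\frac1\kappa+\frac1{1-\kappa}\Big)\le\frac{2\gamma^\kappa}{\kappa}.
\]
By Lemma~\ref{lem:exposure}, it is therefore enough to prove $\sum_{i\ne j}c_i\ge3/\kappa$.

If $g_i\ge g_{i'}$, the minimum in the definition of $c_i$ equals $g_{i'}$ on $[2g_i,4g_i]$. This gives
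\begin{equation}\label{eq:up}
c_i\ge\frac14\,e^{v_i}\,\frac{g_{i'}}{g_i}=\frac14\exp\Big(v_i-\frac{v_i-v_{i'}}{\kappa}\Big).
\end{equation}
If $g_i<g_{i'}$, the minimum is at least $z/2$ on $[2g_i,2g_{i'}]$, and it equals $g_{i'}$ on $[2g_{i'},4g_{i'}]$. This gives
\begin{equation}\label{eq:down}
c_i\ge\frac{e^{v_{i'}}-e^{v_i}}{2\kappa}+\frac14\ge\frac{v_{i'}-v_i}{2\kappa}+\frac14 .
\end{equation}

Suppose that $\sum c_i<3/\kappa$. Call $i$ \emph{cheap} if $c_i<1/(4e)$. Fewer than $12e/\kappa<33/\kappa$ indices $i\ne j$ are not cheap. Let $\delta_i=\ln(1+v_i)-\ln(1+v_{i'})$. By~\eqref{eq:up} and~\eqref{eq:down}, a cheap index has $v_i-v_{i'}>\kappa(1+v_i)$, and so
\[
\delta_i\ge\frac{v_i-v_{i'}}{1+v_i}>\kappa .
\]
By~\eqref{eq:down}, the negative $\delta_i$ have total absolute value at most $\sum_i(v_{i'}-v_i)^+\le6$. The $\delta_i$ telescope on each side of the pivot, so their sum is at most $2\ln(1+F)$. Hence there are at most $(2\ln(1+F)+6)/\kappa$ cheap indices. Altogether $\lambda-1<(2\ln(1+F)+39)/\kappa$, contrary to the definition of $\kappa$.
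\end{proof}

\begin{theorem}\label{thm:sharp}
Let $r\ge1/2$ and $\lambda\ge3$. Consider the complete instance with $Nb\eps\ge5\Delta$, and suppose that some schedule has all response times at most $\Delta$. Then $\Delta\ge(\lambda-2)B/(9\eps)$. If moreover $\lambda\ge4\ln(1+F)+81$, then
\[
\Delta\ge\frac B4\exp\Big(\frac{(\lambda-1)(F-\ln3)}{2\ln(1+F)+40}\Big).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:exposure} with pivot $1$ gives $\mu_K(3\Delta)=3\Delta+g_2+\dots+g_{\lambda-1}$. By Lemma~\ref{lem:avg},
\begin{equation}\label{eq:middle}
\avg_K\,(g_2+\dots+g_{\lambda-1})\le9\eps\Delta .
\end{equation}
Every gap is at least $B$, so the first claim follows.

For the second claim, let $\kappa\le1/2$ be as in Lemma~\ref{lem:weight}. If $\kappa\ln(\Delta/B)>F$, we are done. Otherwise that lemma applies to every job. Averaging and using Lemma~\ref{lem:avg}, we get
\[
\frac{B^\kappa}{\kappa}\le\int_0^{4\Delta}3\eps\,z^{\kappa-1}\,dz=\frac{3\eps(4\Delta)^\kappa}{\kappa}.
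\]
Thus $\Delta\ge(B/4)(3\eps)^{-1/\kappa}$, as stated.
\end{proof}

\begin{corollary}\label{cor:main}
For $\lambda\ge3$ and $\eps$ below an absolute constant, $\ln(R^*/B)=\Theta(F+\lambda F/\ln F)$. If $\eps\to0$ and $\lambda/\ln F\to\infty$, then $\ln(R^*/B)=(\frac12+o(1))\lambda F/\ln F$. Both statements remain true if off-line schedules are allowed in the definition of $R^*$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:stag}. Its $O(F)$ term is negligible when $\lambda/\ln F\to\infty$. The lower bounds follow from the second claim of Theorem~\ref{thm:sharp} when it applies. When it does not, $\lambda F/\ln F=O(F)$ and the first claim suffices.
\end{proof}

\section{How the Number of Tasks Affects the Response Time}

The complete instance has $\lambda^N$ servers. For fixed $r$, the jobs in Theorem~\ref{thm:exp} thus have size doubly exponential in $\lambda$. In this section we show that, with the other parameters fixed, such a size is necessary. We also find the optimal response time for a wide range of smaller jobs.

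\subsection{A Policy for Jobs of Bounded Size}\label{sec:size-upper}

We use the symmetric Lov\'asz Local Lemma~\cite{AS}. Suppose that each of finitely many events has probability at most $q$ and is mutually independent of all but $d$ of the others. If $eq(d+1)\le1$, then with positive probability none of them occurs.

\begin{theorem}\label{thm:sizeup}
Let jobs have at most $L$ tasks and at most $\lambda\le L$ layers, and put $\Lambda=\ln(2LB/(\eps T_{min}))$. There is a deterministic on-line deadline policy, which knows these parameters and computes timetables centrally, under which every response time is
\[
O\Big(\frac{\lambda D_{max}}{\eps}+\frac{\lambda b\Lambda}{\eps^2}\Big).
\]
\end{theorem}

\begin{proof}
Let $g$ be the least multiple of $b$ that is at least $4B+C_1b\Lambda/\eps$, for a large constant $C_1$. Let $W$ be the least multiple of $b$ that is at least $4\lambda g/\eps$. The jobs injected in $[jW,(j+1)W)$ form a \emph{batch}. At time $(j+1)W$, each of them receives a timetable $t_i=t_0+ig$, where $t_0$ is a multiple of $b$ in $[(j+1)W,(j+2)W-\lambda g]$.

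All the windows of the batch lie in $[(j+1)W,(j+2)W]$, and their endpoints are multiples of $b$. An arbitrary interval can be shrunk to such endpoints and cut at the multiples of $W$ without losing any window. So it suffices to check the hypothesis of Lemma~\ref{lem:edf} for one batch, and for intervals of length $z\ge g$ in its range whose endpoints are multiples of $b$.

Choose the values $t_0$ independently and uniformly. Each job has at least $(1-\eps/4)W/b$ choices. At most $(z-g+b)/b$ of them put a given window inside a given interval $I$ of length $z$. Let $X$ be the load of a server $s$ with windows inside $I$. The batch has load at most $rW+b\le(1-3\eps/4)W$ on $s$, so
\[
\mathbb E X\le(1-\eps/2)(z-g+b).
\]
The jobs contribute independent amounts in $[0,b]$ to $X$. With $\theta=\eps/(2b)$, this gives
\[
\mathbb E e^{\theta X}\le e^{\theta(1+\eps/2)\mathbb EX}\le e^{\theta(z-g+b)}.
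\]
Hence $\Pr[X>z-B]\le e^{-\theta g/2}\le e^{-C_1\Lambda/4}$.

This event depends on at most $W/T_{min}$ jobs. Each job uses at most $L$ servers, and each server has at most $(W/b+1)^2$ events. The number of events that share a job with a given one is therefore at most $L(W/T_{min})(W/b+1)^2=O(C_1^3)\,e^{O(\Lambda)}$. For large $C_1$, the Local Lemma gives a choice for which no event occurs, and the policy finds one by finite search. All deadlines are then met, and every response time is at most $2W$.
\end{proof}

\subsection{A Matching Lower Bound}

We now replace the complete instance by three small families of servers.

\begin{theorem}\label{thm:sizelow}
There are absolute constants $c,C_0>0$ such that the following holds. Let $r\ge1/2$, $L\ge3$ and
\begin{equation}\label{eq:regime}
\min\{\ln L,\ \eps^2\lambda\}\ge C_0\ln(\lambda\ln L/\eps).
\end{equation}
There is an $(r,b)$-adversary whose jobs have $\lambda$ layers and at most $L$ tasks, all of length $b$ and with no activation delay, against which every schedule has a response time larger than $c\lambda b\ln L/\eps^2$. Consequently, the optimal guarantee for such jobs is $\Theta(\lambda b\ln L/\eps^2)$.
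\end{theorem}

\begin{proof}
Rescale time so that $b=B=1$. Define
\[
k=\ln L,\qquad z=\frac{10^{-4}k}{\eps^2},\qquad \Delta=\frac{\lambda z}{20},\qquad N=\Big\lceil\frac{4\Delta}{\eps}\Big\rceil,\qquad h=\Big\lfloor\frac{k}{2\ln(N\lambda)}\Big\rfloor .
\]
We have $\ln(N\lambda)\le3\ln(\lambda k/\eps)$. For large $C_0$, condition~\eqref{eq:regime} makes $k$ and $\lambda$ large, and it implies
\begin{equation}\label{eq:params}
L\ge(N\lambda)^{10},\qquad 5\le h\le\Delta\le N,\qquad 32\ln h\le\frac{\lambda}{400},\qquad \frac{5z}{h}\le\frac{\lambda}{100}.
\end{equation}

\medskip\noindent{\bf The servers.}
We use the adversary of Section~\ref{sec:adv}, with the following servers. The layers $2,\dots,\lambda-1$ are called \emph{middle} layers.
\begin{enumerate}
\item[(a)] For each $a\in\{0,\dots,N\}$, a server that takes layer $\lambda$ of the first $a$ jobs and layer $1$ of the others.
\item[(b)] A server for each set of $h$ jobs and each assignment of layers to them. There are at most $(N\lambda)^h\le\sqrt L$ of these.
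\item[(c)] $\lfloor L/4\rfloor$ servers, chosen as follows.
\end{enumerate}
A \emph{pattern} gives each job $K$ a possibly empty set $X_K$ of consecutive middle layers. A function $f$ \emph{overloads} the pattern if $f(K)\in X_K$ for more than $z$ jobs. A \emph{random} function picks an independent uniform middle layer for each job. Call a pattern \emph{unsafe} if a random function overloads it with probability at least $L^{-1/2}$.

There are at most $\lambda^{2N}$ patterns, and $\lambda^{2N}\exp(-\lfloor L/4\rfloor L^{-1/2})<1$ by~\eqref{eq:params}. So we can choose the functions in (c) so that each unsafe pattern is overloaded by one of them. There are at most $L$ servers in total, and a job has at most one task on each.

Suppose that some schedule has all response times at most $\Delta$.

\medskip\noindent{\bf The middle gaps are small on average.}
Consider a job with a window inside $I=[x,x+3\Delta]$. If it was injected before $x+\Delta$, its last window is inside $I$. Otherwise its first window is. The servers in (a) therefore ensure that the length $3\Delta$ is tested, and~\eqref{eq:middle} holds. Writing $\bar g_K$ for the mean of the middle gaps of $K$, we obtain
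\begin{equation}\label{eq:meangap}
\avg_K\bar g_K\le\frac{9\eps\Delta}{\lambda-2}\le\eps z .
\end{equation}

\medskip\noindent{\bf Few gaps are very small.}
The servers in (b) ensure that every length below $h$ is tested. By Lemma~\ref{lem:short} and~\eqref{eq:params}, $\avg_K n_K(h/5)\le\lambda/400$. Call $K$ \emph{good} if $n_K(h/5)\le\lambda/100$. At least $3N/4$ jobs are good. An interval of length $z$ contains at most $\lambda/100+5z/h\le\lambda/50$ windows of a good job.

\medskip\noindent{\bf Some pattern is unsafe.}
For a real $x$, let $X_K(x)$ be the set of middle layers of $K$ whose windows lie in $[x,x+z]$. Put $p_K(x)=|X_K(x)|/(\lambda-2)$. Then $\int p_K(x)\,dx\ge z-\bar g_K$, and $p_K(x)\le1/40$ if $K$ is good.

Let $\eta=26\eps\le13$. Define $q_K(x)=(1+\eta)p_K(x)$ for good jobs and $q_K(x)=p_K(x)$ for the others. These numbers lie in $[0,1]$. By~\eqref{eq:meangap} and $\eps\le1/2$,
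\[
\int\sum_Kq_K(x)\,dx\ge Nz(1-\eps)+\eta Nz\Big(\frac34-\eps\Big)\ge Nz(1+5.5\eps).
\]
The integrand vanishes outside an interval of length $N/r+\Delta+z\le N(1+3\eps)$. Since $(1+3\eps)(1+\eps)\le1+5.5\eps$, some $x$ has $\sum_Kq_K(x)\ge(1+\eps)z$. Fix this $x$ and drop it from the notation.

For a random function, the events $f(K)\in X_K$ are independent, with probabilities $p_K$. Let $P$ be their joint law, and let $Q$ be the product law with probabilities $q_K$. Let $E$ be the event that more than $z$ of them occur. If a sum of independent indicators has mean $m\ge(1+\eps)z$, Chebyshev's inequality shows that it is at most $z$ with probability at most
\[
\frac{m}{(m-z)^2}\le\frac{1+\eps}{\eps^2z}\le\frac12 .
\]
Thus $Q(E)\ge1/2$. Likewise, $P(E)\ge1/2$ if $\sum_Kp_K\ge2z$. If instead $\sum_Kp_K<2z$, the Cauchy--Schwarz inequality gives
\[
\frac14\le Q(E)^2\le P(E)\prod_{K\text{ good}}\Big(1+\frac{\eta^2p_K}{1-p_K}\Big)\le P(E)\,e^{4\eta^2z}\le P(E)\,e^{0.28k}.
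\]
In both cases $P(E)\ge L^{-1/2}$, so the pattern is unsafe. Some server in (c) must then execute more than $z$ unit tasks inside $[x,x+z]$, which is impossible.

This proves the lower bound. The matching upper bound is Theorem~\ref{thm:sizeup}, because $\Lambda=\ln(2L/\eps)=O(\ln L)$ under~\eqref{eq:regime}.
\end{proof}

For a fixed rate $r\ge1/2$ and large $\lambda$, condition~\eqref{eq:regime} covers all $L$ from a polynomial in $\lambda$ up to $\exp(\exp(c_r\lambda))$, where $c_r>0$ depends only on $r$. At the upper end of this range, the optimal response time is already exponential in $\lambda$.

\section{Future Work}

For a fixed rate, Theorems~\ref{thm:lis} and~\ref{thm:exp} determine $\ln(R^*/B)/\lambda$, for large $\lambda$, only up to a factor that depends on $r$. We have found the leading constant only in the limit $r\to1$. Lemmas~\ref{lem:exposure} and~\ref{lem:avg} suggest a variational problem over mixtures of timetables, whose solution might give the exponent at every rate.

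Two questions remain for jobs of bounded size. The first is to find the optimum outside the range~\eqref{eq:regime}. The second is whether the bound of Theorem~\ref{thm:sizeup} can be attained by a deterministic policy that, like the staggered policy, uses no information about other jobs.

\end{document}
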